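# Regret bounds for meta Bayesian optimization with a constant number of training functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Bayesian optimization learns an unknown Gaussian process prior from training functions drawn from it. Published regret bounds for priors of unknown form need more training functions than online evaluations, and they do not compare the learner with the best possible policy. We prove that for smooth priors in high dimension, a constant number of training functions suffices to match the Bayes-optimal policy to leading order. The mean is arbitrary. The kernel is any kernel dominated by a fixed product kernel with lengthscales of order $\sqrt d$, where $d$ is the dimension, and it need not be stationary or parametric. Optimization gains in this class are on the scale $\sqrt d$. For every $\varepsilon>0$, our algorithm uses $N(\varepsilon)$ training functions and $C(\varepsilon)d$ noisy evaluations. Its expected simple regret exceeds by at most $\varepsilon\sqrt d$ that of any policy that knows the prior and makes up to $c(\varepsilon)d^2$ noiseless evaluations. Without smoothness, order $d$ training functions are necessary.

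## 1 Introduction

Bayesian optimization (BO) treats an expensive objective as a draw from a Gaussian process (GP) and lets the posterior decide where to evaluate. Its guarantees presuppose the right prior, which users rarely have. Meta BO obtains the prior from $N$ earlier objectives, called training functions.

Wang, Kim and Kaelbling [22] proved regret bounds for meta BO when neither the mean nor the kernel has a known form. For $T$ online evaluations they require $N>T$, and they recover an information-gain bound like that of GP-UCB. This leaves two questions. Can the learner do as well as the *best* policy that knows the prior? And must the number of training functions grow with the budget? The second question matters most in high dimension, where budgets run to thousands of evaluations and related tasks are scarce.

One might expect $N\ge T$ to be unavoidable. A posterior based on $T$ observations involves a $T\times T$ covariance matrix, which cannot be estimated from fewer samples. We show that for smooth priors, optimizing is much easier than estimating the posterior. A number of training functions that depends on neither $d$ nor $T$ is enough to compete with the Bayes-optimal policy at every budget below order $d^2$.

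Our contributions are the following.

1. We give a meta BO algorithm with this guarantee (Theorem 5). It never estimates a covariance matrix. It uses the training functions to solve a short dynamic program, and then follows the solution using a constant number of gradient estimates.
2. We prove the structural fact behind it (Theorem 2). For every prior in the class, a policy with $o(d^2)$ adaptive measurements can be replaced by a constant number of batches of $O(d)$ measurements.
3. We show that training data, order $d$ evaluations and a smoothness assumption are each necessary (Proposition 7).

The results concern information. We make no claim of computational efficiency.

## 2 Background and related work

**BO** with a known prior is usually analyzed through the maximum information gain [18]. Such bounds do not identify the optimal regret for a given prior.

**Meta BO** was analyzed in [22] by estimating the posterior mean and variance. HyperBO [21] extends that approach to flexible models and large tuning problems. In meta-learning for bandits, Kveton et al. [10] learn the prior mean, and Simchowitz et al. [17] bound the loss through the total variation distance between the true and the estimated prior. All these analyses need an accurate estimate of the prior or the posterior. A constant number of training functions provides neither in our setting.

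**High-dimensional BO** works well empirically when lengthscales grow like $\sqrt d$ [8]. Methods based on local gradients [15, 23], and even linear surrogates [4], are competitive. Our smoothness assumption uses the same scaling. Our theorem shows that, with suitable planning, gradient information is all that a subquadratic budget can exploit.

**Optimization of random landscapes** is the closest technical precedent. For spin glasses, which are GPs with a known isotropic kernel, Subag [19], Montanari [13] and El Alaoui, Montanari and Sellke [5] build a solution from orthogonal increments in the convex hull of the domain. In [5, 13] the increments are driven by changes of the gradient, and [5] chooses them by stochastic control. We borrow this picture. Huang and Sellke [6, 7] proved that such algorithms are optimal among Lipschitz algorithms, for known isotropic or multi-species models; see [14] for a survey and [2] for gradient span methods. Here the kernel is unknown and has no symmetry, the mean is arbitrary, and the competing policy need not be stable.

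**Proof techniques** taken from elsewhere are Gaussian smoothing of the argument of a random tensor [11] in its PAC-Bayes form [1], the pinning argument [12, 16], Talagrand's transport inequality [20], and planning from a fixed number of samples [9].

## 3 Problem formulation and notations

The domain is the grid $\mathfrak X=\{1,\dots,q\}^d$, with $q\ge2$ fixed and $d$ large. Section 4.2 treats $[0,1]^d$. The training functions $f_1,\dots,f_N$ and the test function $f$ are independent draws from an unknown $GP(\mu,k)$. The learner receives the exact values of the training functions on $\mathfrak X$. It evaluates $f$ sequentially, with independent $\mathcal N(0,\sigma^2)$ noise, and recommends a point $\hat x$. Its simple regret is $\max_x f(x)-f(\hat x)$.

Let $\psi(1),\dots,\psi(q)\in\mathbb R^{q-1}$ be unit vectors forming a regular simplex. We identify $x$ with the unit vector $(\psi(x_1),\dots,\psi(x_d))/\sqrt d\in\mathbb R^D$, where $D=(q-1)d$, and write $x^{(j)}$ for its $j$th block.

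**Assumption (smoothness).** For a known constant $b\ge1$, we have $\sigma\le b$ and
$$k\preceq k_b,\qquad k_b(x,x')=b\prod_{j=1}^d\big(1+b\langle x^{(j)},x'^{(j)}\rangle\big),$$
meaning that $k_b-k$ is positive semidefinite. Nothing is assumed about $\mu$.

For $q=2$, with levels $\pm1$, the kernel condition says exactly that
$$f(x)=\mu(x)+\sum_{S\subseteq\{1,\dots,d\}}(b/d)^{|S|/2}\,w_S\prod_{j\in S}x_j ,$$
where $(w_S)$ is a centered Gaussian vector with an *arbitrary* covariance matrix of norm at most $b$. Section 5 gives familiar examples.

**The benchmark.** A *$T$-measurement policy* knows $(\mu,k)$ and has unlimited computation. It adaptively observes $T$ members of any family of random variables that is jointly Gaussian with $f$, and then recommends a point. Noisy evaluations, exact evaluations and arbitrary linear functionals of $f$ are all allowed. Let $R_T^*(\mu,k)$ be the infimum of the expected simple regret over these policies.

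**Notation.** We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. The projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The unit ball of $\mathbb R^D$ is $\mathbb B$, and $\mathcal C\subset\mathbb B$ is the convex hull of $\mathfrak X$. Every function on $\mathfrak X$ has a unique extension to $\mathbb R^D$ that is affine in each block. We denote the extension of $(f-\mu)/\sqrt D$ by $g$.

## 4 Meta BO and its theoretical guarantees

The algorithm moves through points $m_0,\dots,m_n\in\mathcal C$, where $n$ is a constant, and then rounds $m_n$ to the grid. The offline phase estimates how much can still be gained from each position. The online phase chooses each step from the latest change in the gradient of $g$. Proofs are deferred to the appendix.

### 4.1 $\mathfrak X$ is a finite grid

**Estimating the value of a position.** A *state* is a pair $s=(m^-,m)$ of consecutive positions. Put $h(s)=\nabla g(m)-\nabla g(m^-)$. At the start $m^-=\varnothing$, with the convention $\nabla g(\varnothing)=0$. For constants $\Lambda_0,\Lambda,R$, define
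$$V_n(s)=\max_{x\in\mathfrak X}\Big\{\mu(x)/\sqrt D-\Lambda_0|x-m|\Big\},$$
$$V_i(s)=\min_{\dim U\le R}\ \mathbb E\max_{z\in\mathcal C-m}\Big\{\langle h(s),z\rangle+V_{i+1}(m,m+z)-\Lambda|P_Uz|\Big\},\qquad i<n.\tag{1}$$
Let $V^*=\max_{m\in\mathcal C}V_0(\varnothing,m)$. The expectation in (1) is under the *prior*, so it can be estimated by averaging over training functions. The penalty excludes steps whose direction is known before $h(s)$ is seen.

Two further quantities turn (1) into a policy. Fix small constants $\lambda,\beta_0,\dots,\beta_{n-1}$. Given a state $s$, a subspace $U$ and a vector $c$, define the score
$$Q_i(z;y)=\langle y,z\rangle+V_{i+1}(m,m+z)-\Lambda|P_Uz|-\lambda|z-c|^2,\qquad z\in\mathcal C-m,$$
and let $\operatorname{gap}(z;y)=\max_{z'}Q_i(z';y)-Q_i(z;y)$. With $y=h(s)+\lambda\omega$ and an independent $\omega\sim\mathcal N(0,I/D)$, put
$$J_i(s,U,c)=\mathbb E\max_zQ_i(z;y),$$
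$$S_i(s,U,c,u)=\mathbb E\max_z\Big\{\big|\langle u,\nabla g(m+z)-\nabla g(m)\rangle\big|-\operatorname{gap}(z;y)/\beta_i\Big\}.$$

Let $\hat\mu$ be the average of the training functions. The estimates $\hat V_i,\hat Q_i,\hat J_i,\hat S_i$ are defined by the same formulas, with $\hat\mu$ for $\mu$ and $\hat V_{i+1}$ for $V_{i+1}$. Each expectation becomes an average over the extensions of $(f_j-\hat\mu)/\sqrt D$, paired with independent copies of $\omega$.

**Lemma 1.** *Fix the constants above and $\gamma>0$. There are $N$ and $C$, independent of $d$, such that the training data have the following two properties with probability at least $1-\gamma$.*

*(a) The estimates $\hat\mu/\sqrt D$, $\hat V_i$, $\hat J_i$ and $\hat S_i$ have error at most $\gamma$, simultaneously over all points and states, all $U$ with $\dim U\le R$, all $|c|\le2$ and all $|u|=1$.*

*(b) For any state $s$, even one that depends on $f$, a batch of $Cd$ new noisy evaluations gives an estimate $\hat h$ with $\mathbb E|\hat h-h(s)|^2\le\gamma^2$.*

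**Constructing the policy.**

> **Algorithm 1: Meta BO from a constant number of training functions**
>
> 1. Set $m_{-1}=\varnothing$, $W_0=\{0\}$ and $m_0\in\arg\max_m\hat V_0(\varnothing,m)$.
> 2. For $i=0,\dots,n-1$, with $s_i=(m_{i-1},m_i)$:
>    - **(a)** Set $U_1=\{0\}$. For $r=1,\dots,R$, let $c_r$ maximize $\hat J_i(s_i,U_r,c)$ over $c\perp U_r$ with $|c|\le2$, and set $U_{r+1}=U_r+\operatorname{span}(c_r)$. Draw $r$ uniformly and use $(U,c)=(U_r,c_r)$.
>    - **(b)** Set $W_{i+1}=\{0\}$. While some unit vector $u\perp W_{i+1}$ has $\hat S_i(s_i,U,c,u)>\sqrt{\beta_i}$, add $u$ to $W_{i+1}$.
>    - **(c)** Estimate $h(s_i)$ by $\hat h_i$. Set $y_i=P_{W_i}^\perp\hat h_i+\lambda\omega_i$, with a new $\omega_i\sim\mathcal N(0,I/D)$.
>    - **(d)** Let $z_i$ maximize $\hat Q_i(\cdot\,;y_i)$, and set $m_{i+1}=m_i+z_i$.
> 3. Return $\hat x\in\arg\max_{x\in\mathfrak X}\{\hat\mu(x)/\sqrt D-\Lambda_0|x-m_n|\}$.

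Recursion (1) treats each gradient change as a fresh draw from the prior. In reality it is correlated with earlier observations, in a way the learner cannot estimate. Step (a) makes $z_i$ nearly orthogonal to any direction fixed in advance, which confines the resulting bias to a few directions. Step (b) finds those directions from the training functions, and step (c) of the next round removes them.

**Regret bounds.** An *$n$-batch policy* is a measurement policy with $n$ rounds. In each round it chooses at most $D$ measurements and observes them together.

**Theorem 2.** *For every $\varepsilon>0$ there are $n$, $c>0$ and $d_0$, depending only on $(q,b,\varepsilon)$, with the following property. If $d\ge d_0$ and $T\le cd^2$, then for every $T$-measurement policy there is an $n$-batch policy whose value $\mathbb Ef(\hat x)$ is smaller by at most $\varepsilon\sqrt D$.*

The next two lemmas show that $V^*$ bounds all batch policies and that Algorithm 1 attains it. The constant $\Lambda_0$ is fixed in Lemma 8.

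**Lemma 3.** *For fixed $n,R,\Lambda$, every $n$-batch policy satisfies $\mathbb Ef(\hat x)/\sqrt D\le V^*+o(1)$ as $d\to\infty$, uniformly over priors and policies.*

**Lemma 4.** *For every $n$ and $\varepsilon>0$ there are $R,\Lambda,\lambda,(\beta_i)$ such that the following holds for all sufficiently small $\gamma$ and all large $d$. Conditionally on training data with the properties in Lemma 1, Algorithm 1 satisfies $\mathbb Ef(\hat x)/\sqrt D\ge V^*-\varepsilon$.*

**Theorem 5 (main result).** *For every $q\ge2$, $b\ge1$ and $\varepsilon>0$ there are constants $N,C,c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, all means $\mu$, all kernels $k\preceq k_b$ and all $\sigma\le b$. With $N$ training functions and at most $Cd$ noisy evaluations, Algorithm 1 satisfies*
$$\mathbb E\Big[\max_xf(x)-f(\hat x)\Big]\ \le\ R^*_{\lfloor cd^2\rfloor}(\mu,k)+\varepsilon\sqrt d .$$

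So at every budget $T$ with $Cd\le T\le cd^2$, the algorithm is Bayes-optimal up to $\varepsilon\sqrt d$, and $N$ depends on neither $T$ nor $d$. The scale $\sqrt d$ is that of the whole problem: $\mathbb E\max f-\max\mu=O(\sqrt d)$ throughout the class, and already the linear kernel attains this order. The same bound holds for the best-sample simple regret of [22], after one more evaluation at $\hat x$.

### 4.2 $\mathfrak X=[0,1]^d$ is compact

**Corollary 6.** *Fix constants $b_0,b(2),b(3),\dots$. Consider priors on $[0,1]^d$ whose restriction to the uniform grid with $q$ levels satisfies the Assumption with $b=b(q)$, for each $q$. Suppose also that the Euclidean Lipschitz constant of $f$ has mean at most $b_0$. Then the conclusion of Theorem 5 holds on $[0,1]^d$, with constants independent of $d$.*

No basis functions are required, and the benchmark may evaluate and recommend anywhere in the cube.

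### 4.3 What cannot be removed

**Proposition 7.** *There is $c_q>0$ with the following property. For every learner with $N$ training functions and $T$ evaluations, there is a prior on the grid under which its expected simple regret exceeds $R^*_D$ by at least the amount shown.*

*(a) If $N=0$: the amount $\sqrt d\,(1-(T+1)q^{-d})$, with $k=0$.*

*(b) For any $N$: the amount $c_q\sqrt d-\sqrt T$, with $k\preceq k_1$.*

*(c) If the kernel is unrestricted: the amount $c_q\sqrt d-\sqrt{2N\log q}-\sqrt{2\log(T+1)}$.*

By (c), without smoothness the guarantee of Theorem 5 needs $N=\Omega(d)$ for small $\varepsilon$, whatever polynomial budget the learner has.

## 5 Examples

**Product kernels.** Let $k(x,x')=\prod_j\kappa_j(x_j,x_j')$, where each positive semidefinite $q\times q$ matrix $\kappa_j$ is within $a/d$ of the all-ones matrix in operator norm. Then
$$\kappa_j\preceq\mathbf 1\mathbf 1^\top+\tfrac adI\preceq\big(1+\tfrac ad\big)\big(1+\tfrac ad\langle\psi(\cdot),\psi(\cdot)\rangle\big).$$
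Hence $k\preceq k_b$ with $b=e^a$. This covers the squared exponential kernel with unknown lengthscales $\ell_j\ge\ell\sqrt d$, for a fixed $\ell>0$. It also covers that kernel composed with unknown coordinatewise warpings of $[0,1]$.

In the unwarped case the Sudakov–Fernique inequality gives $\mathbb E\sup_{[0,1]^d}|\nabla(f-\mu)|=O(1)$. So Corollary 6 applies whenever $\mu$ is $O(1)$-Lipschitz.

**Nonstationary kernels and constraints.** The class $\{k\preceq k_b\}$ is convex. It is closed under conditioning on any observations, since conditioning decreases the kernel. An unknown feasible set of any shape can be encoded by making $\mu$ very negative outside it.

## 6 Conclusion

For smooth priors in high dimension, the number of training functions needed for Bayes-optimal performance, to leading order, does not grow with the dimension or with a subquadratic budget. The learner needs the value of each position rather than the covariance. That value concentrates well enough to be learned everywhere from a constant number of functions.

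## A Discussions

**Connections and differences to empirical Bayes.** Empirical Bayes estimates the prior and then acts on the estimate. Algorithm 1 estimates only scalar expectations. They are indexed by $O(d)$ parameters, and each integrand has fluctuations of order $d^{-1/2}$. These two effects cancel, which is why $N$ is constant.

**Future directions.** We do not know whether a constant number of training functions suffices against benchmarks with more than $cd^2$ measurements. The best dependence of $N$ on $\varepsilon$ is also open.

**Caveats.** Our constants are very large, and the maximizations in Algorithm 1 take exponential time. As in the finite case of [22], each training function is observed on the whole grid, and here it is observed without noise. The guarantee says nothing about regret differences of order $o(\sqrt d)$. We do not cover short lengthscales or Matérn kernels.

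## B Proofs for Section 4.1

### B.1 Preliminaries

Constants $C,c>0$ depend only on $(q,b)$ unless stated otherwise. Terms $o(1)$ refer to $d\to\infty$ with all parameters fixed, and are uniform over priors. Maximizers are selected measurably. We use three standard facts.

- **(T1)** An $\ell$-Lipschitz function of a standard Gaussian vector is $\ell$-sub-Gaussian about its mean. Also $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ (the Poincaré inequality).
- **(T2)** If centered Gaussian processes satisfy $\mathbb E(X_z-X_{z'})^2\le\mathbb E(Y_z-Y_{z'})^2$ for all $z,z'$, then $\mathbb E\sup_z(X_z+a_z)\le\mathbb E\sup_z(Y_z+a_z)$ for any deterministic $(a_z)$ [3].
- **(T3)** A law $\pi$ on $\mathbb R^p$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $2\,\mathrm{KL}(\pi\|\mathcal N(0,I))$. For $p=1$ the quantile coupling achieves this [20].

Write $f-\mu=\langle G,\phi(\cdot)\rangle$, where $G$ is standard Gaussian in a finite-dimensional space $\mathcal H$, and extend $\phi$ to $\mathbb R^D$ blockwise affinely. A variable jointly Gaussian with $f$ is an affine function of $G$ plus an independent part, which a policy can simulate. So we may assume that all measurements have the form $\langle G,e\rangle$.

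For $X\in\mathcal H$ let $g_X=\langle X,\phi(\cdot)\rangle/\sqrt D$, and define $h_X(s)$ accordingly. Thus $g=g_G$. Let
$$\Psi(x)=\bigoplus_{l\ge0}\sqrt{(2b)^l/l!}\;x^{\otimes l},\qquad\text{so that}\quad\langle\Psi(x),\Psi(x')\rangle=e^{2b\langle x,x'\rangle}.$$

**Lemma 8.** *For $0\le j\le3$ there are operators $\mathcal T_j$ of norm at most $C$ such that the $j$th derivative of $\phi$ is $\phi^{(j)}(x)[E]=\mathcal T_j(\Psi(x)\otimes E)$. Consequently:*

*(i) $|\nabla^j\langle v,\phi\rangle(x)|_F\le Ce^{b|x|^2}$ for unit $v$ and all $x\in\mathbb R^D$.*

*(ii) $\nabla g_X(x)=M_X\Psi(x)$, where $M_X$ is linear in $X$ and $|M_X|_F\le C|X|/\sqrt D$.*

*(iii) The norm $\|g\|_*=\sup_{\mathbb B}(|g|+|\nabla g|+\|\nabla^2g\|)$ has variance at most $C/D$, and mean at most a constant, which we take as $\Lambda_0$.*

*Proof.* Extension is linear, so it preserves the order of kernels. By the Schur product theorem, $k\preceq k_b\preceq be^{b\langle x,x'\rangle}$ on $\mathbb R^D$. Hence $\phi(x)=A\bigoplus_p\sqrt{b^p/p!}\,x^{\otimes p}$ for an operator with $\|A\|\le\sqrt b$.

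The $j$th derivative of the term $p=l+j$ is the symmetrization of the $l$th term of $\Psi(x)\otimes E$, multiplied by $(b^j2^{-l}(l+j)!/l!)^{1/2}$. This factor is bounded in $l$, which gives $\mathcal T_j$, (i) and (ii).

The processes $g(x)$, $\langle\nabla g(x),u\rangle$ and $\nabla^2g(x)[u,u']$ on products of unit balls have variances at most $C/D$. They are also $C/\sqrt D$-Lipschitz in $L^2$. Comparison with a linear process by (T2), together with (T1), gives (iii). ∎

Call a bounded random vector $a$ *$\delta$-spread given $\mathcal G$* if $\mathbb E|\langle u,a\rangle|\le\delta$ for all $\mathcal G$-measurable $u$ with $|u|\le1$. Taking $u$ to be a top eigenvector gives $\mathbb E\|\mathbb E[aa^\top\mid\mathcal G]\|\le C\delta$. Therefore, for any $\mathcal G$-measurable matrix or row vector $M$,
$$\mathbb E|Ma|\le C\sqrt\delta\,\big(\mathbb E|M|_F^2\big)^{1/2}.\tag{2}$$
Adjoining to $\mathcal G$ a variable independent of $(\mathcal G,a)$ preserves spreadness.

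**Lemma 9.** *(i) Let $x\in\mathbb B$ be random. By adjoining at most $\delta^{-2}$ bits to $\mathcal G$, one can make $x-\mathbb E[x\mid\mathcal G]$ $\delta$-spread given $\mathcal G$.*

*(ii) Let $m$ be $\mathcal G$-measurable, let $m,m+z\in\mathbb B$, and let $z$ be $\delta$-spread given $\mathcal G$. Then $\Delta(z)=\Psi(m+z)-\Psi(m)$ satisfies $\mathbb E\|\mathbb E[\Delta\Delta^\top\mid\mathcal G]\|\le C\sqrt\delta$. In particular it is $C\delta^{1/4}$-spread.*

*Proof.* (i) If $u$ violates spreadness, adjoin the sign of $\langle u,x-\mathbb E[x\mid\mathcal G]\rangle$. The conditional mean moves by more than $\delta$ in $L^1$, so its second moment grows by more than $\delta^2$. That moment never exceeds 1.

(ii) For a conditionally independent copy $z'$,
$$\langle\Delta(z),\Delta(z')\rangle=e^{2b|m|^2}\Big[(e^{2b\langle m,z\rangle}-1)(e^{2b\langle m,z'\rangle}-1)+e^{2b\langle m,z+z'\rangle}(e^{2b\langle z,z'\rangle}-1)\Big].$$
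The square of this is at most $C(|\langle m,z\rangle|+|\langle z,z'\rangle|)$, which has mean at most $C\delta$. The conditional mean of the square is $|\mathbb E[\Delta\Delta^\top\mid\mathcal G]|_F^2$. ∎

We call the operation in (i), with $\delta=D^{-1/4}$, *pinning*. It costs at most $\sqrt D$ bits.

### B.2 Proof of Lemma 1

Here $C'$ may depend on all parameters of the algorithm, but not on $d$ or $N$. Let $g_j$ be the extension of $(f_j-\mu)/\sqrt D$, and let $\bar g$ be their average. Then $\mathbb E\|\bar g\|_*\le\Lambda_0/\sqrt N$, which handles $\hat\mu$ and $\hat V_n$.

(a) Write each maximum over $z$ as a maximum over $m+z\in\mathcal C$. By backward induction, each $V_i$ is $C'$-Lipschitz. Each integrand defining $V_i$, $J_i$ or $S_i$ is $C'/\sqrt D$-Lipschitz in $(G,\sqrt D\omega)$. It is also $C'(1+\|g\|_*+|\omega|)$-Lipschitz in the parameter $(s,P_U,c,u)$, whose range has an $\eta$-net of size $(C'/\eta)^{C'D}$.

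By (T1) and a union bound, the average of $N$ independent integrands has expected uniform error at most
$$C'\Big(\eta+\sqrt{\log(C'/\eta)/N}\Big).$$
The algorithm uses $g_j-\bar g$ in place of $g_j$, which adds $C'\|\bar g\|_*$. It uses $\hat V_{i+1}$ in place of $V_{i+1}$, which adds $C'\sup|\hat V_{i+1}-V_{i+1}|$. Take $\eta$ small and $N$ large, and apply backward induction and Markov's inequality. We may also require $\|\bar g\|_*\le\gamma/8$.

(b) It suffices to estimate $\nabla g(m)$ for $m\in\mathcal C$. The point $\tilde m=(1-\rho)m$ is the mean of a product law on $\mathfrak X$ whose covariance satisfies $\Sigma\succeq\rho I/D$. Draw $x,x'$ independently from this law, and let $Y,Y'$ be noisy values of $f-\hat\mu$ at these points. Since $g-\bar g$ is blockwise affine,
$$\Sigma^{-1}(x-\tilde m)(Y-Y')/\sqrt D$$
has conditional mean $\nabla(g-\bar g)(\tilde m)$.

The Efron–Stein inequality gives $\operatorname{Var}_x[(g-\bar g)(x)]\le2\|g-\bar g\|_*^2/d$. So the second moment of the estimator is at most $CD/\rho^2$. The average of $KD$ copies estimates $\nabla g(m)$ with $L^2$ error at most $C/(\rho\sqrt K)+C\rho+\gamma/8$. Choose $\rho$ small and then $K$ large. ∎

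### B.3 Proof of Theorem 2

The first lemma shows that, with $o(D^2)$ measurements, the gain from a measurement direction $v$ depends only on its *slope* $\phi'(x)^\top v$ at the final output $x$.

**Lemma 10.** *Fix $\theta\in(0,1)$, let $\zeta\sim\mathcal N(0,I/(\theta D))$, and let $D$ be large.*

*(i) For fixed $x\in\mathbb B$ and unit $v$, we have $\mathbb E|\phi'(x+\zeta)^\top v-\phi'(x)^\top v|^2\le C_\theta/D$.*

*(ii) Let $B_1,\dots,B_T$ be adapted to a filtration, each standard Gaussian and independent of the past. Let $v_t$ be predictable with $\sum_tv_tv_t^\top\preceq4I$. For any random $x\in\mathbb B$,*
$$\Big|\mathbb E\sum_tB_t\langle v_t,\phi(x)\rangle\Big|^2\le C\theta D+C\,\mathbb E\sum_t|\phi'(x)^\top v_t|^2+C_\theta(1+T/D).$$

*Proof.* Let $F=\langle v,\phi\rangle$. By Lemma 8(i), the first three derivatives of $F$ at $x+t\zeta$, for $t\in[0,1]$, have mean squared Frobenius norm at most $C_\theta$. Taking a trace costs a factor $\sqrt D$, so the heat equation gives
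$$|\mathbb EF(x+\zeta)-F(x)|+|\mathbb E\nabla F(x+\zeta)-\nabla F(x)|\le C_\theta/\sqrt D .$$
The Poincaré inequality for $\nabla F(x+\zeta)$ now gives (i). Let $r=\phi(x+\zeta)-\phi(x)-\phi'(x)\zeta$. The display, and the Poincaré inequality combined with (i), give
$$|\mathbb E_\zeta r|^2\le C_\theta/D,\qquad\operatorname{Var}_\zeta\langle v,r\rangle\le C_\theta/D^2.\tag{3}$$

For (ii), take $\zeta$ independent of everything else and put $y=x+\zeta$. For fixed $y_0$ and $a\in\mathbb R$,
$$\mathbb E\exp\Big(a\sum_tB_t\langle v_t,\phi(y_0)\rangle-\frac{a^2}2\sum_t\langle v_t,\phi(y_0)\rangle^2\Big)=1.$$
Average this over $y_0\sim\mathcal N(0,I/(\theta D))$. The conditional law of $y$ has divergence at most $\theta D/2$ from that law. The Donsker–Varadhan inequality, optimized over $a$, yields
$$\Big|\mathbb E\sum_tB_t\langle v_t,\phi(y)\rangle\Big|^2\le\theta D\;\mathbb E\sum_t\langle v_t,\phi(y)\rangle^2 .$$
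By (3), the last expectation is at most
$$C+\frac3{\theta D}\,\mathbb E\sum_t|\phi'(x)^\top v_t|^2+C_\theta\Big(\frac1D+\frac T{D^2}\Big).$$
Finally, replacing $\phi(y)$ by $\phi(x)$ changes the expectation on the left by $|\mathbb E\langle\sum_tB_tv_t,\mathbb E_\zeta r\rangle|\le C_\theta\sqrt{T/D}$. ∎

The second lemma shows how to meet a stream of requests from a limited covariance budget.

**Lemma 11.** *Let $P_0\succeq0$, and let $\alpha_1,\alpha_2,\dots$ be finitely many vectors. Let $\tilde\alpha_t$ be the Euclidean projection of $\alpha_t$ onto $\{a:aa^\top\preceq P_{t-1}\}$, and set $P_t=P_{t-1}-\tilde\alpha_t\tilde\alpha_t^\top$. Then*
$$\sum_t|\alpha_t-\tilde\alpha_t|^2\le\operatorname{tr}\Big(\sum_t\alpha_t\alpha_t^\top-P_0\Big)_+ .$$

*Proof.* The residual $r_t=\alpha_t-\tilde\alpha_t$ is normal to the ellipsoid, so $\langle r_t,\tilde\alpha_t\rangle=(r_t^\top P_{t-1}r_t)^{1/2}$. Hence $r_t\in K_t:=\ker P_t$. Also $\tilde\alpha_t\perp K_{t-1}$, and the spaces $K_t$ grow by at most one dimension per step.

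Take an orthonormal basis of the final kernel adapted to this flag, and a basis vector $v$. The product $\langle v,r_t\rangle\langle v,\tilde\alpha_t\rangle$ vanishes except at the step where $v$ enters. At that step it equals $\langle r_t,\tilde\alpha_t\rangle\ge0$. Since $\sum_t\langle v,\tilde\alpha_t\rangle^2=v^\top P_0v$, we get
$$\sum_t\langle v,\alpha_t\rangle^2\ge v^\top P_0v+\sum_t\langle v,r_t\rangle^2 .$$
Sum over $v$. ∎

*Proof of Theorem 2.* Consider any sequence of priors and policies with $T=o(D^2)$. We will build $n$-batch policies that lose at most
$$C\sqrt D\,\big(\theta+\eta+1/(n\eta^2)\big)^{1/2}+o(\sqrt D),\tag{4}$$
for any fixed $\theta,\eta\in(0,1)$ and $n$. Choose these so that the first term is at most $\varepsilon\sqrt D/2$. If no $c$ and $d_0$ worked, some such sequence would contradict (4).

We may assume that the policy is deterministic and measures orthonormal directions $e_t$. Then the $B_t=\langle G,e_t\rangle$ are independent standard Gaussians, the output $x$ is a function of them, and
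$$\mathbb Ef(x)=\mathbb E\mu(x)+\mathbb E\sum_tB_t\langle e_t,\phi(x)\rangle .$$

*Step 1: make the slopes predictable.* Let $y=x+\zeta$ as in Lemma 10, and let $\alpha_t=\phi'(y)^\top e_t$. By Lemma 10(i),
$$Z=\sum_t|\alpha_t-\phi'(x)^\top e_t|^2\quad\text{satisfies}\quad\mathbb EZ=o(D).$$

We define a filtration $\mathcal F_t\supset\sigma(y,B_1,\dots,B_t)$ and stopping times $0=\tau_0\le\dots\le\tau_n$. At time $\tau_i$, for $i<n$, we pin $x$ and include the bits in $\mathcal F_{\tau_i}$. Then $\tau_{i+1}$ is the first later time $t$ at which
$$\big|\mathbb E[\Psi(x)\mid\mathcal F_{\tau_i},B_{\le t}]-\mathbb E[\Psi(x)\mid\mathcal F_{\tau_i}]\big|>\eta,$$
or $T$ if there is none. Orthogonality of martingale increments gives $\Pr(\tau_n<T)\le C/(n\eta^2)$.

Put $\Gamma_t=\mathbb E[\phi'(x)\mid\mathcal F_t]$. By Lemma 8, $\|\Gamma_t-\Gamma_{\tau_i}\|\le C\eta$ for $\tau_i\le t<\tau_{i+1}$. So for these $t$, and a suitable $\nu^2=C\eta$,
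$$\Gamma_t^\top\Gamma_t\preceq\Gamma_{\tau_i}^\top\Gamma_{\tau_i}+\nu^2I.\tag{5}$$

The variable $y$ and the bits carry at most $\theta D/2+n\sqrt D$ nats about $(B_t)$. By the chain rule and convexity, this bounds $\sum_t\mathbb E\,\mathrm{KL}(\operatorname{law}(B_t\mid\mathcal F_{t-1})\,\|\,\mathcal N(0,1))$. Let $B_t'$ be the conditional quantile transform of $B_t$ to a standard Gaussian. It is independent of $\mathcal F_{t-1}$. Since $\sum_t\langle e_t,\phi(x)\rangle^2\le C$, (T3) gives
$$\Big|\mathbb E\sum_t(B_t-B_t')\langle e_t,\phi(x)\rangle\Big|\le C\sqrt{\theta D}+o(\sqrt D).\tag{6}$$

*Step 2: reproduce the slopes within a few subspaces.* Work in $\mathcal H\oplus\mathbb R^D$, with $\tilde\phi(x)=(\phi(x),\nu x)$ and $A_i=\mathbb E[\tilde\phi'(x)\mid\mathcal F_{\tau_i}]$. The right side of (5) equals $A_i^\top A_i$. For $\tau_i<t\le\tau_{i+1}$, set
$$K=I-\sum_{s<t}u_su_s^\top,\qquad P=A_i^\top KA_i,\qquad u_t=KA_iP^+\tilde\alpha_t,$$
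where $P^+$ is the pseudoinverse and $\tilde\alpha_t$ is the projection of $\alpha_t$ onto $\{a:aa^\top\preceq P\}$. For $t>\tau_n$ set $u_t=0$.

The vectors $u_t$ are predictable and satisfy $A_i^\top u_t=\tilde\alpha_t$. Since $\tilde\alpha_t^\top P^+\tilde\alpha_t\le1$, we have $u_tu_t^\top\preceq K$, and so $\sum_tu_tu_t^\top\preceq I$. Moreover $u_t$ lies in $E_i$, the sum of the ranges of $A_0,\dots,A_i$.

We show by induction on $i$ that
$$Z_i=\sum_{t\le\tau_i}|\tilde\phi'(x)^\top u_t-\alpha_t|^2\quad\text{satisfies}\quad\mathbb EZ_i=o(D).\tag{7}$$
In a nonempty block $\tau_i<t\le\tau_{i+1}$, the new error is $(\tilde\phi'(x)-A_i)^\top u_t+(\tilde\alpha_t-\alpha_t)$.

The squared norms of the first terms sum to at most $|P_{E_i}(\tilde\phi'(x)-A_i)|_F^2$. By Lemma 8, its conditional mean is at most $CnD\,\|\operatorname{Cov}(\Psi(x)\mid\mathcal F_{\tau_i})\|$. This has mean $o(D)$, by pinning and Lemma 9(ii).

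For the second terms, put $a_t=A_i^\top u_t$ and $a_t'=\Gamma_{\tau_{i+1}-1}^\top e_t$. The block starts with budget $P_0=A_i^\top A_i-\sum_{t\le\tau_i}a_ta_t^\top$. By (5) and orthonormality, $\sum_{t\le\tau_{i+1}}a_t'a_t'^\top\preceq A_i^\top A_i$. Hence
$$\sum_{\tau_i<t\le\tau_{i+1}}\alpha_t\alpha_t^\top-P_0\ \preceq\ \sum_{t\le\tau_{i+1}}(\alpha_t\alpha_t^\top-a_t'a_t'^\top)+\sum_{t\le\tau_i}(a_ta_t^\top-\alpha_t\alpha_t^\top).\tag{8}$$
Since $\alpha_t,e_t,u_t$ are predictable, Jensen's inequality gives
$$\sum_{t\le\tau_{i+1}}|\alpha_t-a_t'|^2\le\max_t\mathbb E[Z\mid\mathcal F_t],\qquad\sum_{t\le\tau_i}|\alpha_t-a_t|^2\le\mathbb E[Z_i\mid\mathcal F_{\tau_i}].$$
Both are $o(D)$ in probability, by Doob's maximal inequality and the induction hypothesis. Also $\sum_t|a_t|^2$ and $\sum_t|a_t'|^2$ are at most $CD$. By Cauchy–Schwarz, the right side of (8) has nuclear norm $o(D)$ in probability.

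By Lemma 11, the sum of $|\alpha_t-\tilde\alpha_t|^2$ over the block is therefore $o(D)$ in probability. It is at most $\sum_t|\alpha_t|^2\le CD+2Z$, so it is $o(D)$ in mean too. This proves (7).

*Step 3: compare the gains.* Let $v_t=u_t-(e_t,0)$. By (7) and the bound on $Z$,
$$\mathbb E\sum_t|\tilde\phi'(x)^\top v_t|^2\le o(D)+CD\Pr(\tau_n<T).$$
Lemma 10 uses only Lemma 8(i), so it applies to $\tilde\phi$. Together with (6), it shows that $\mathbb E\sum_tB_t'\langle u_t,\tilde\phi(x)\rangle$ differs from $\mathbb E\sum_tB_t\langle e_t,\phi(x)\rangle$ by at most (4).

*Step 4: the batch policy.* Extend the $u_t$ to orthonormal vectors $\bar u_t\in\mathcal H\oplus\mathbb R^D\oplus\mathbb R^T$. This can be done predictably, by a sequential Cholesky factorization of the identity minus their Gram matrix.

The new policy draws private standard Gaussians $\xi\in\mathbb R^D$ and $\xi'\in\mathbb R^T$, and simulates the filtration. It samples the information in $\mathcal F_0$ from its law. At time $t$ it sets $B_t'=\langle(G,\xi,\xi'),\bar u_t\rangle$, and samples the rest of $\mathcal F_t$ from its conditional law given $\mathcal F_{t-1}$ and $B_t'$. By orthonormality, each $B_t'$ is standard Gaussian and independent of the simulated past. So the simulation has the right law, and $\mathbb E\mu(x)$ is unchanged.

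Because $u_t\in E_i$ in block $i$, the policy needs only the $n$ batches $\Gamma_{\tau_i}^\top G$. Given the simulated history, $(G,\xi,\xi')$ has mean $\sum_tB_t'\bar u_t$. Therefore
$$\mathbb E\langle G,\phi(x)\rangle=\mathbb E\sum_tB_t'\langle u_t,\tilde\phi(x)\rangle-\nu\,\mathbb E\langle\xi,x\rangle .$$
The last term has size at most $\nu\sqrt D$, which completes (4). ∎

### B.4 The gain from one spread step

From now on constants may also depend on $n$ and $\lambda$, but not on $R$, $\Lambda$, $\gamma$ or the $\beta_i$. We write $\operatorname{err}(\delta)$ for any bound of the form $C\delta^c+o(1)$.

Consider a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable subspace $L\subset\mathcal H$ such that $P_LG$ is $\mathcal G$-measurable. Call $(\mathcal G,L)$ *$\kappa$-clean* if
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(P_L^\perp G\mid\mathcal G)\,\big\|\,\mathcal N(0,P_L^\perp)\big)\le\kappa D.$$
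By the chain rule, measuring a larger $\mathcal G$-measurable subspace does not increase the left side. Adjoining a variable $Y$ increases it by $I(Y;G\mid\mathcal G)$.

By (T3), there is a vector $G^\flat$ that is $\mathcal N(0,P_L^\perp)$ given $\mathcal G$, such that $\Xi=P_L^\perp G-G^\flat$ has $\mathbb E|\Xi|^2\le2\kappa D$. Let $\tilde G$ be a standard Gaussian independent of everything else. Then $G^\circ=G^\flat+P_L\tilde G$ is standard Gaussian and independent of $\mathcal G$, and
$$G=G^\circ+P_L(G-\tilde G)+\Xi.\tag{9}$$
For bounded $\mathcal G$-measurable $w\in\mathcal H$ we also get
$$\mathbb E|\langle P_L^\perp G,w\rangle|/\sqrt D\le C\sqrt\kappa+o(1).\tag{10}$$
All our pairs arise from at most $n$ measurement steps, each of dimension at most $2D$, with $\kappa\le1$. So $\dim L\le2nD$. Applying the coupling at each step also gives $\mathbb E|P_LG|^2\le8nD$.

**Lemma 12.** *Let $(\mathcal G,L)$ and $(\mathcal G',L')$ be $\delta$-clean pairs as above, with $\mathcal G\subset\mathcal G'$ and $L\subset L'$. Suppose that $L'$ is $\mathcal G$-measurable, and let $X=P_{L'}G$.*

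*(i) If $a$ and $w$ are bounded and $\delta$-spread given $\mathcal G$, then $\mathbb E|a^\top M_Xw|\le\operatorname{err}(\delta)$, however they depend on $X$.*

*(ii) Let $s=(m^-,m)$ and $\nabla g(m^-)$ be $\mathcal G$-measurable. Let $z\in\mathcal C-m$ be $\mathcal G'$-measurable and $\delta$-spread given $\mathcal G$. Then*
$$\big|\mathbb E[g(m+z)-g(m)]-\mathbb E\langle h_{G^\circ}(s),z\rangle\big|\le\operatorname{err}(\delta).$$

*Proof.* (i) Write $X=P_LG+P_{L'}\Xi+P_{L'}G^\flat$. The first two parts contribute $C\sqrt\delta$, by (2) and Lemma 8(ii). Given $\mathcal G$, the third part yields a centered Gaussian matrix $Y$ with $\mathbb E|Y|_F^2\le C$, whose covariance operator has norm at most $C/D$.

Let $\Pi_1$ and $\Pi_2$ project onto the eigenspaces of $\mathbb E[YY^\top\mid\mathcal G]$ and $\mathbb E[Y^\top Y\mid\mathcal G]$ with eigenvalues above $\sqrt\delta$. Their ranks are at most $C/\sqrt\delta$, so $\mathbb E|\Pi_1a|^2+\mathbb E|\Pi_2w|^2\le C\sqrt\delta$. For $Y'=(I-\Pi_1)Y(I-\Pi_2)$, Wick's formula gives, conditionally on $\mathcal G$,
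$$\mathbb E\|Y'\|^4\le\mathbb E\operatorname{tr}\big[(Y'Y'^\top)^2\big]\le|\mathbb EY'Y'^\top|_F^2+|\mathbb EY'^\top Y'|_F^2+|\operatorname{Cov}Y'|_F^2\le C\sqrt\delta+C/D.$$
Now use $|a^\top Yw|\le C\|Y'\|+C|Y|_F(|\Pi_1a|+|\Pi_2w|)$.

(ii) By Taylor's formula,
$$g(m+z)-g(m)=\langle\nabla g(m),z\rangle+\int_0^1z^\top M_G\Delta(tz)\,dt .$$
Split $G=X+P_{L'}^\perp G$ in the integral. The first part is $\operatorname{err}(\delta)$ by (i) and Lemma 9(ii). The second part is $\operatorname{err}(\delta)$ by (10) for $(\mathcal G',L')$. Next, (9) gives
$$\nabla g(m)=h_{G^\circ}(s)+\big[\nabla g(m^-)+h_{P_L(G-\tilde G)}(s)\big]+h_\Xi(s).$$
The bracket has bounded second moment and is determined by $\mathcal G$ and $\tilde G$. So (2) bounds its inner product with $z$. The last term has mean norm at most $C\sqrt\delta$. ∎

### B.5 Proof of Lemma 3

Let $x$ be the output of the batch policy. Let $\mathcal G_0$ consist of its private randomness, followed by pinning $x$. Given $\mathcal G_i$, put $m_i=\mathbb E[x\mid\mathcal G_i]\in\mathcal C$. Form $\mathcal G_{i+1}$ by measuring $\nabla g(m_i)$ and batch $i+1$, and then pinning $x$.

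The newly measured subspace is $\mathcal G_i$-measurable, and all the pairs are $O(D^{-1/2})$-clean. We have $m_n=x$. By Jensen's inequality, $z_i=m_{i+1}-m_i$ is $D^{-1/4}$-spread given $\mathcal G_i$.

Let $U$ attain the minimum in (1) at $s_i=(m_{i-1},m_i)$, where $m_{-1}=\varnothing$. It is $\mathcal G_i$-measurable, so $\mathbb E|P_Uz_i|\le RD^{-1/4}$. Since $G^\circ$ is independent of $\mathcal G_i$, Lemma 12(ii) and (1) give
$$\mathbb E\big[g(m_{i+1})-g(m_i)+V_{i+1}(s_{i+1})\big]\le\mathbb EV_i(s_i)+o(1).$$
Sum over $i$. By (10), $\mathbb Eg(m_0)=o(1)$, and by definition $V_n(s_n)\ge\mu(x)/\sqrt D$. ∎

### B.6 Proof of Lemma 4

Condition on the training data. Put $\lambda=\varepsilon/(20n)$. We choose $\beta_{n-1}\ge\dots\ge\beta_0$ in this order, each small enough in terms of those already chosen. Then we set $R=\lceil\beta_0^{-2}\rceil$ and $\Lambda=1/\beta_0$. Finally, $\gamma$ is at most a small multiple of $\beta_0^2$.

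Let $\mathcal G_i$ be generated by the indices $r$, the vectors $y_j$ and the *exact* gradients $\nabla g(m_j)$ of the rounds $j<i$. Let $L_i$ be the sum of the ranges of $\phi'(m_j)$ for $j<i$. Then $s_i$, $W_i$ and $L_{i+1}$ are $\mathcal G_i$-measurable.

Once $L_{i+1}$ has been measured, $h(s_i)$ is known. Comparing the law of $y_i$ with $\mathcal N(P_{W_i}^\perp h(s_i),\lambda^2I/D)$ shows that $y_i$ adds at most $\gamma^2D/(2\lambda^2)$ nats about $G$. So every pair $(\mathcal G_i,L_i)$ is $C\gamma^2$-clean.

Let $G^\circ$ come from (9) for $(\mathcal G_i,L_i)$, and put $y_i^\circ=h_{G^\circ}(s_i)+\lambda\omega_i$. Given $\mathcal G_i$ and $r$, the pair $(G^\circ,\omega_i)$ has exactly the law used to define $J_i$ and $S_i$. We prove by induction that, for large $d$,
$$\mathbb E|y_i-y_i^\circ|\le\beta_i^2.\tag{11}$$
For $i=0$ we can take $G^\circ=G$, and the error is at most $\gamma$. Assume (11), and abbreviate $\beta=\beta_i$, $z=z_i$ and $W=W_{i+1}$. Since $|z|\le2$,
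$$\mathbb E\operatorname{gap}(z;y_i^\circ)\le4\beta^2+2\gamma\le C\beta^2.\tag{12}$$

*Step 1: $z$ is $C\beta$-spread given $\mathcal G_i$.* Each $V_j$ lies between $\min V_n$ and $\max V_n+Cn$, so its oscillation is at most $C$. Comparing the score of $z$ with that of $0$ gives $\Lambda\,\mathbb E|P_Uz|\le C$.

Let $u\perp U$ with $|u|\le1$ be determined by $\mathcal G_i$ and $r$. Let $F_0$ and $F_\pm$ be the maxima of $Q_i(\cdot\,;y_i^\circ)$ with centers $c$ and $c\pm\beta u$. Expanding the square in $Q_i$ gives
$$2\lambda\beta\,|\langle u,z-c\rangle|\le\max(F_+,F_-)-F_0+\operatorname{gap}(z;y_i^\circ)+\lambda\beta^2 .$$
Projecting a center onto the ball of radius 2 can only increase $J_i$. So $c$ maximizes $J_i$ over all of $U^\perp$, up to $2\gamma$. The conditional means of $F_\pm$ thus exceed that of $F_0$ by at most $2\gamma$, and their fluctuations are $o(1)$ by (T1). With (12), we obtain $\mathbb E|\langle u,z-c\rangle|\le C\beta$.

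For a $\mathcal G_i$-measurable $u$ with $|u|\le1$, write
$$\langle u,z\rangle=\langle u,c\rangle+\langle P_U^\perp u,z-c\rangle+\langle u,P_Uz\rangle .$$
The vectors $c_1,\dots,c_R$ are orthogonal, so $\mathbb E|\langle u,c\rangle|\le2/\sqrt R$. All three terms therefore have mean absolute value at most $C\beta$.

*Step 2: the step earns its value.* We have $J_i(s_i,U,c)\ge J_i(s_i,U,0)-2\gamma\ge V_i(s_i)-6\lambda-2\gamma$. Dropping the penalties from $Q_i$, and using $\mathbb E|\langle\lambda\omega_i,z\rangle|\le2\lambda$, (12) and Lemma 12(ii), we get
$$\mathbb E\big[g(m_{i+1})-g(m_i)+V_{i+1}(s_{i+1})\big]\ge\mathbb EV_i(s_i)-8\lambda-\operatorname{err}(\beta).\tag{13}$$

*Step 3: $\dim W<\lceil\beta^{-2}\rceil$.* Fix $(s,U,c)$, and consider the expectation that defines $S_i$. Split its Gaussian vector as $G_1+G_2$, where $G_1$ is the projection onto the subspace, of dimension at most $D$, that determines $h(s)$. Then $\mathbb E|M_{G_1}|_F^2\le C$. So among any $\lceil\beta^{-2}\rceil$ orthonormal vectors there is a $u$ with
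$$\mathbb E\sup_z|u^\top M_{G_1}\Delta(z)|\le C\beta.$$

The gap is independent of $G_2$, and the process $u^\top M_{G_2}\Delta(z)$ is $C/\sqrt D$-Lipschitz in $L^2$. Let $\omega'$ be an independent copy of $\omega$. For either sign, (T2) gives
$$\mathbb E\max_z\Big\{\pm u^\top M_{G_2}\Delta(z)-\frac{\operatorname{gap}(z;y)}\beta\Big\}\le\frac1\beta\Big(\mathbb E\max_zQ_i(z;y+C\beta\omega')-\mathbb E\max_zQ_i(z;y)\Big).$$
Adding $C\beta\omega'$ changes the noise level in $y$ from $\lambda$ to $(\lambda^2+C^2\beta^2)^{1/2}$. The expected maximum is 2-Lipschitz in that level, so the right side is at most $C^2\beta/\lambda$. Taking the larger of the two signs costs $o(1)$, by (T1).

Thus $S_i(s,U,c,u)\le C\beta+o(1)<\sqrt\beta-\gamma$, and step (b) cannot select this $u$. So step (b) selects fewer than $\lceil\beta^{-2}\rceil$ vectors.

*Step 4: the next gradient change has little bias outside $W$.* Let $X=P_{L_{i+1}}G$, and put
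$$v=P_W^\perp M_X\Delta(z),\qquad a=v/\max(1,|v|).$$
We claim that $a$ is $\operatorname{err}(\beta)$-spread given $\mathcal G_i$. Let $u$ be $\mathcal G_i$-measurable with $|u|\le1$. The vector $u'=P_W^\perp u$ is determined by $\mathcal G_i$ and $r$, and $|\langle u,a\rangle|\le|u'^\top M_X\Delta(z)|$. By (9),
$$X=G^\circ+P_{L_i}(G-\tilde G)+\Xi-P_{L_{i+1}}^\perp G .$$
We bound the four contributions to $\mathbb E|u'^\top M_X\Delta(z)|$ in order.

- Every unit vector orthogonal to $W$ has $S_i\le\sqrt\beta+\gamma$. By the definition of $S_i$ and (12), the first contribution is at most $\sqrt\beta+\gamma+C\beta$.
- The second is $\operatorname{err}(\beta)$, by Step 1, Lemma 9(ii) and (2).
- The third is at most $C\gamma$.
- The fourth is at most $C\gamma+o(1)$ by (10), since $u'$ and $z$ are $\mathcal G_{i+1}$-measurable.

This proves the claim. Lemma 12(i) now gives
$$\mathbb E\min(|v|,|v|^2)=\mathbb E\,a^\top M_X\Delta(z)\le\operatorname{err}(\beta),$$
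and hence $\mathbb E|v|\le\operatorname{err}(\beta)$.

*Step 5: closing the induction.* Apply (9) to $(\mathcal G_{i+1},L_{i+1})$, and write the result as $G=G^{\circ\prime}+X-\tilde X+\Xi'$. Since $h_Y(s_{i+1})=M_Y\Delta(z)$ for every $Y\in\mathcal H$,
$$y_{i+1}-y_{i+1}^\circ=P_W^\perp\big(\hat h_{i+1}-h(s_{i+1})+M_{\Xi'}\Delta(z)\big)+v-P_W^\perp M_{\tilde X}\Delta(z)-P_Wh_{G^{\circ\prime}}(s_{i+1}).$$
The mean norms of the four terms are bounded as follows.

- The first is at most $C\gamma$.
- The second is $\operatorname{err}(\beta)$, by Step 4.
- The third is $\operatorname{err}(\beta)$ by (2), because $\tilde X$ is the projection of an independent Gaussian onto a $\mathcal G_i$-measurable subspace.
- The fourth is $o(1)$, because $G^{\circ\prime}$ is independent of $(W,s_{i+1})$ and $\dim W$ is bounded by Step 3.

The total is $C\beta_i^c+C\gamma+o(1)$. This is at most $\beta_{i+1}^2$ by the choice of parameters, which proves (11) for $i+1$.

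*Conclusion.* Sum (13) over $i$. Since $\mathbb Eg(m_0)=0$ and $V_0(s_0)\ge V^*-2\gamma$,
$$\mathbb E[g(m_n)+V_n(s_n)]\ge V^*-8n\lambda-n\operatorname{err}(\beta_{n-1})-2\gamma.$$
The final rounding gives
$$f(\hat x)/\sqrt D\ge g(m_n)+V_n(s_n)-2\gamma-2(\|g\|_*-\Lambda_0)_+ .$$
The last term has mean $o(1)$, by Lemma 8(iii). The total loss is below $\varepsilon$ for small $\beta_{n-1}$ and large $d$. ∎

### B.7 Proof of Theorem 5

Put $\varepsilon'=\varepsilon/(4\sqrt q)$. Take $n$ and $c$ from Theorem 2, and the parameters of the algorithm from Lemma 4, both with accuracy $\varepsilon'$. By Theorem 2 and Lemma 3, every policy with at most $cd^2$ measurements has value at most $\sqrt D(V^*+2\varepsilon')$ for large $d$. Take $N$ and $C$ from Lemma 1. On its good event, Algorithm 1 has value at least $\sqrt D(V^*-\varepsilon')$.

For arbitrary training data, the last line of the algorithm ensures that its regret is at most $2\sqrt D(\Lambda_0+\|\bar g\|_*+\|g\|_*)$. By Cauchy–Schwarz, the bad event therefore contributes at most $C\sqrt{\gamma D}$. This is below $\varepsilon'\sqrt D$ for small $\gamma$. The total excess regret is at most $4\varepsilon'\sqrt D\le\varepsilon\sqrt d$. ∎

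## C Proofs for Section 4.2

Rounding to the grid with $q$ levels moves a point by at most $\sqrt d/(q-1)$. So rounding the recommendation of any policy costs at most $b_0\sqrt d/(q-1)$ in expectation. Choose $q$ to make this at most $\varepsilon\sqrt d/2$.

The rounded policy is a measurement policy for the grid problem, because values off the grid are jointly Gaussian with values on it. Apply Theorem 5 with $(q,b(q),\varepsilon/2)$, which compares the two values $\mathbb Ef(\hat x)$. ∎

## D Proofs for Section 4.3

In each example, at most $D$ exact measurements determine $f$, so $R_D^*=0$.

(a) Let $k=0$ and $\mu(x)=\sqrt d\,\mathbf 1\{x=x_*\}$, with $x_*$ uniform on the grid. Until it evaluates $x_*$, the learner behaves as it would for $\mu=0$. So it evaluates or recommends $x_*$ with probability at most $(T+1)q^{-d}$. Some fixed $x_*$ does at least as badly as the average.

(b) Let $f(x)=\langle G,x\rangle$, with $G$ standard Gaussian in $\mathbb R^D$. Maximizing block by block gives $\mathbb E\max f\ge c_q\sqrt d$. If $L$ is the span of the evaluated points, then $\mathbb Ef(\hat x)=\mathbb E\langle P_LG,\hat x\rangle\le\sqrt T$.

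(c) Draw independent $w_x\sim\mathcal N(0,I_d/d)$ for $x\in\mathfrak X$. Let the prior be the law of $f(x)=\langle\vartheta,w_x\rangle$, with $\vartheta\sim\mathcal N(0,I_d)$. Given $\vartheta$, the $q^d$ values are independent Gaussians. So $\mathbb E\max f\ge c_q\sqrt d$ on average over $(w_x)$.

Let $P$ project onto the span of the coefficient vectors of the training functions. Reveal those vectors, $\vartheta$, and every $Pw_x$ to the learner. Write
$$f(x)=\langle P\vartheta,w_x\rangle+\langle(I-P)\vartheta,w_x\rangle.$$
The maximum of the first term has mean at most $\sqrt{2N\log q}$.

Given what was revealed, the second terms are independent centered Gaussians with a common variance of at most $|\vartheta|^2/d$. The learner evaluates or recommends at most $T+1$ points. So the second term at $\hat x$ has mean at most $\sqrt{2\log(T+1)}$. The claimed bound holds on average over $(w_x)$, and hence for some choice of $(w_x)$. ∎
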